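# Shallow diffusion networks provably adapt only in part to hidden low-dimensional structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models built on one-hidden-layer networks can learn a distribution on $\mathbb R^D$ that splits into hidden independent components of dimension at most $d$. Boffi et al. (2024) bounded the score error of this method with exponent $2/(d+5)$, and asked whether the optimal $d$-dimensional exponent $2/(d+4)$ can be reached. We determine the exact worst-case rates, up to logarithms, and find that they depend on the ambient dimension. Let $\theta=(d+3)/(D+3)$. At a small noise level $\sigma_t$, their estimator has risk $(n\sigma_t^2)^{-2/(d+5-3\theta)}$, even when an oracle selects the Barron norm radius. If the diffusion noise is integrated out of the loss, the time-uniform rate is
$$n^{-2/\left(d+4+\frac{D-d}{D+3}\right)},$$
although another estimator attains $n^{-2/(d+4)}$. Thus $2/(d+5)$ is the best exponent valid in every ambient dimension. We also find the exact time-integrated score error, which removes the early stopping parameter from the sample complexity of sampling.

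## 1 Introduction

A diffusion model turns the problem of sampling into a family of regression problems, one for each noise level. These problems are subject to the curse of dimensionality, so their success must rest on structure in the data. It is natural to ask how well a generic network exploits structure that it has not been told about.

Boffi et al. (2024) studied this question for norm balls in the Barron space of shallow ReLU networks. For data with hidden independent components, they proved a rate whose exponent involves only the dimension $d$ of the largest component. Their exponent $2/(d+5)$ falls just short of the minimax exponent $2/(d+4)$ for Lipschitz scores on $\mathbb R^d$ (Wibisono et al., 2024). They left the gap open.

In this work, we show that the gap belongs to the estimator. One norm budget has to do two jobs. It must be large enough to resolve a $d$-dimensional signal, and small enough to exclude noise that fills all $D$ dimensions. These demands conflict as soon as $D>d$. We construct a strongly log-concave distribution, Gaussian in all but $d$ directions, on which small radii underfit and large radii overfit. Matching upper bounds show that this example gives the worst case.

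## 2 Related Work

**Sample complexity of score matching.** Chen et al. (2023) and Oko et al. (2023) obtain rates governed by a latent dimension, using tailored or sparse architectures. Boffi et al. (2024), the work closest to ours, replace these with a Barron ball. Liu et al. (2026) prove the rate $n^{-(D+3)/(2D+3)}$ for norm-constrained shallow networks at a fixed time, for smooth densities without latent structure. Miyatake (2026) studies the noise-averaged loss over linear function spaces. Dogariu and Bruna (2026) give width lower bounds for shallow score networks in growing dimension. Our obstruction is statistical, and holds at infinite width in fixed dimension.

**Learning in Barron spaces.** Adaptation to low-index structure goes back to Bach (2017). In regression, norm-controlled shallow networks are nearly minimax over Barron-type and Hölder balls (Parhi and Nowak, 2023; Yang and Zhou, 2024). Ardeshir et al. (2023) show that minimum-norm interpolants of parity data are not ridge functions and need suboptimally many samples as the dimension grows. We know of no earlier determination of the exponent in $n$ under hidden low-dimensional structure. Our bound on the Barron norm by Sobolev norms is a version of the Radon transform arguments of Ongie et al. (2020) and Mao et al. (2024).

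**Lower bounds for least squares.** Chatterjee (2014) and Kur et al. (2024) prove suboptimality of least squares by comparing the noise that can be fitted near the truth with the noise that can be fitted farther away. We follow this principle. For the largest radii we borrow the nearest-neighbor bumps of Rakhlin and Zhai (2019).

## 3 Problem Formulation and Main Results

Fix $D\ge3$, $1\le d\le D$ and $L\ge4\sqrt d$. We observe iid samples $x_0^1,\dots,x_0^n$ from a distribution $p_0$ on $\mathbb R^D$, with $n\ge3$.

**Diffusion models.** The forward process has marginals $p_t$ given by
$$x_t=m_tx_0+\sigma_tw,\qquad m_t=e^{-t},\quad\sigma_t^2=1-e^{-2t},\quad w\sim\mathsf N(0,I_D).$$
The risk of a score estimate is $\mathcal R_t(s)=\mathbb E|s(x_t)-\nabla\log p_t(x_t)|^2$. We use the independent components model of Boffi et al. (2024, Section 3.2), with its constants bounded in terms of $L$.

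**Assumption 3.1.** We have $x_0=U(z_0^{(1)},\dots,z_0^{(K)})$, where $U$ is orthogonal and the blocks are independent, each of dimension at most $d$. Each block satisfies $\mathbb E\exp(|z_0^{(k)}|^2/L^2)\le2$, and the score of its forward marginal is $L$-Lipschitz for all $t\ge0$.

We write $\mathcal P$ for the set of these distributions.

**Score function estimation.** We consider two losses:
$$\hat{\mathcal L}^{\rm one}_t(s)=\frac1n\sum_{i=1}^n\Big|s(m_tx_0^i+\sigma_tw^i)+\frac{w^i}{\sigma_t}\Big|^2,\qquad \hat{\mathcal L}^{\rm avg}_t(s)=\mathbb E\big[\hat{\mathcal L}^{\rm one}_t(s)\mid x_0^1,\dots,x_0^n\big].$$
The *single-draw* loss is the one analyzed by Boffi et al. The *averaged* loss corresponds to unlimited fresh noise for each data point.

**The Barron space $\mathcal F_1$.** The norm $\|f\|_{\mathcal F_1}$ is the least total variation of a measure $\mu$ with
$$f(x)=\int u\,(\langle v,x\rangle+b)_+\,d\mu(u,v,b),\qquad |u|=1,\quad |v|^2+b^2=1.$$
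Boffi et al. do not display the bias $b$, but it is present in the approximation theorem of Bach (2017) that they use.

An *ERM of radius $R$* minimizes the chosen loss over $\|s\|_{\mathcal F_1}\le R$. It is *minimal* if it has the least norm among these minimizers. Every minimizer of a loss penalized by $\lambda\|s\|_{\mathcal F_1}$, $\lambda>0$, is a minimal ERM for some radius. Some tie-breaking rule is needed for the single-draw loss, since a very large ball contains accurate scores modified by narrow interpolating spikes.

**Notation.** Constants $c,C>0$ depend only on $(D,L)$, and $\tilde O(1)$ denotes a quantity at most $\log^Cn$. We write $B_r$ for the centered ball of radius $r$. Put $\theta=(d+3)/(D+3)$ and
$$\varepsilon_n=N^{-1/(d+5-(3-2a)\theta)},\qquad (N,a)=\begin{cases}(n\sigma_t^2,\,0)&\text{for the single-draw loss},\\(n,\,1)&\text{for the averaged loss}.\end{cases}$$
Finally, let $\bar\sigma=n^{-1/(d+7-3\theta)}$. For the single-draw loss, $\sigma_t\le\varepsilon_n$ if and only if $\sigma_t\le\bar\sigma$.

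### 3.1 The exact rate of score estimation

Let $\gamma$ denote the standard Gaussian density, and let $z$ be the first $d$ coordinates of $x$. Our example is
$$p^\varepsilon(x)=\gamma(x)(1+q(z)),\qquad q(z)=\kappa\,\varepsilon^2z_1e^{-|z|^2}\cos(|z|^2/\varepsilon),\tag{3.1}$$
where $\kappa>0$ is a small constant. For $\varepsilon\le1$ it is strongly log-concave and belongs to $\mathcal P$.

**Theorem 3.2 (Lower bound).** *Suppose that $N\ge C$, $\varepsilon\le\varepsilon_n/\log^Cn$ and $0<\sigma_t\le c\varepsilon$. Let $p_0=p^\varepsilon$. With probability at least $0.9$, the bound*
$$\mathcal R_t(\hat s)\ge c\,\varepsilon^2$$
*holds simultaneously for the following estimators.*

*(a) Single-draw loss: every minimal ERM of every radius $R\ge0$.*

*(b) Averaged loss: every ERM of every radius $R\le\sqrt n$, and of every radius $R\ge0$ if $\sigma_t\le1/n$.*

The radius may therefore depend on the data and on $p_0$. The next result shows that the bound is attained.

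**Theorem 3.3 (Upper bound).** *Let $p_0\in\mathcal P$. For the averaged loss let $t>0$ be arbitrary, and for the single-draw loss let $n^{-1/2}\le\sigma_t\le\bar\sigma$. Every ERM of radius $R=\varepsilon_n^{-(d+1)/2}\log^Cn$ satisfies $\mathbb E\,\mathcal R_t(\hat s)\le\tilde O(1)\,\varepsilon_n^2$.*

Up to logarithms, the worst-case risks with the best radius are as follows.

| Setting | Exact rate | $D=d$ | $D\to\infty$ |
|---|---|---|---|
| Single draw, $Cn^{-1/2}\le\sigma_t\le\bar\sigma/\log^Cn$ | $(n\sigma_t^2)^{-\frac2{d+5-3\theta}}$ | $(n\sigma_t^2)^{-\frac2{d+2}}$ | $(n\sigma_t^2)^{-\frac2{d+5}}$ |
| Averaged, supremum over $t>0$ | $n^{-\frac2{d+5-\theta}}$ | $n^{-\frac2{d+4}}$ | $n^{-\frac2{d+5}}$ |

In our notation, the bound of Boffi et al. is $\tilde O(1)[(n\sigma_t^2)^{-2/(d+5)}+(n\sigma_t^4)^{-1/2}]$. The first row improves its leading exponent for every $D$ and shows that no improvement is uniform in $D$. Their second term does not account for our lower bound: at the top of the range of $\sigma_t$, it is of smaller order whenever $d\ge2$ and $D>3d+6$.

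Some restriction to small $t$ is necessary, because at a fixed time the score is smooth and faster rates are available. Also, our constants are not polynomial in $D$, whereas theirs are.

The loss in the exponent is not caused by the rotation $U$ being unknown.

**Proposition 3.4.** *For each $t>0$ there is an estimator $\tilde s$ with $\sup_{p_0\in\mathcal P}\mathbb E\,\mathcal R_t(\tilde s)\le\tilde O(1)\,n^{-2/(d+4)}$.*

Thus the conjectured rate is achievable uniformly in time. Barron norm ERM, even with the averaged loss and an oracle radius, achieves it if and only if $D=d$.

### 3.2 Consequences for sampling

Fix a grid $\zeta=t_0<\dots<t_m=T$ with $T\ge1$, and fit one score at each of $t_1,\dots,t_m$. Sampling guarantees depend on
$$\mathcal E=\sum_{i=1}^m(t_i-t_{i-1})\,\mathcal R_{t_i}(\hat s_{t_i}).$$

**Theorem 3.5.** *Consider the single-draw loss.*

*(a) Take $R_t=(\sigma_t\vee\bar\sigma)^{-(d+1)/2}\log^Cn$ if $\sigma_t\ge\bar\sigma^2$, and $R_t=0$ otherwise. For every $p_0\in\mathcal P$,*
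$$\mathbb E\,\mathcal E\le\tilde O(1)\,T\,n^{-4/(d+7-3\theta)}.$$

*(b) Suppose that $n\ge C$, $\zeta\le n^{-1/2}$ and $t_i\le2t_{i-1}$ for all $i$. There is a $p_0\in\mathcal P$ such that minimal ERMs with arbitrary data-dependent radii satisfy*
$$\mathbb E\,\mathcal E\ge n^{-4/(d+7-3\theta)}/\log^Cn.$$

For $\delta,\zeta\in(0,1)$, Boffi et al. (2024, Appendix A) deduce from Benton et al. (2024) a grid with $T\le C\log(2/\delta)$ on which the exponential integrator satisfies $\mathrm{KL}(p_\zeta\,\|\,\text{output})\le C(\mathcal E+\delta^2)$. Part (a) then gives the following.

**Corollary 3.6.** *For every $p_0\in\mathcal P$ and $\zeta\in(0,1)$, this sampler has expected KL error at most $C\delta^2$ once $n\ge\delta^{-(d+7-3\theta)/2}\log^C(3/\delta)$.*

The earlier requirement was of order $\delta^{-(d+5)}\zeta^{-1}+\delta^{-4}\zeta^{-2}$. By part (b), no bound on $\mathcal E$ that is uniform in $\zeta$ can improve our exponent. Part (b) does not bound the KL error itself from below.

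## 4 Proof Ideas

Fix $t$, and write $\sigma=\sigma_t$, $s_\star=\nabla\log p_t$ and $\|f\|_2=\|f\|_{L_2(p_t)}$.

### 4.1 Basic identity

For the single-draw loss, let $\hat{\mathbb E}$ be the average over the pairs $(x_0^i,w^i)$. For the averaged loss, let it be the conditional expectation of that average given the $x_0^i$. Define
$$\eta=-w/\sigma-s_\star(x_t),\qquad Z(f)=\hat{\mathbb E}\langle\eta,f(x_t)\rangle,\qquad\|f\|_n^2=\hat{\mathbb E}|f(x_t)|^2.$$
Expanding the square gives, for either loss,
$$\hat{\mathcal L}_t(s)-\hat{\mathcal L}_t(s')=\|s-s_\star\|_n^2-\|s'-s_\star\|_n^2-2Z(s-s').\tag{4.1}$$
An ERM can lower the loss by approaching $s_\star$ or by correlating with the noise $Z$. We compute the norm that each requires.

### 4.2 The cost of the signal in $\mathcal F_1$

A norm of order $\varepsilon^{-(d+1)/2}$ suffices to approximate a Lipschitz function of $d$ variables to accuracy $\varepsilon$. The example (3.1) oscillates along spheres, so it correlates weakly with every neuron and requires this much norm.

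**Proposition 4.1.** *Let $p_0=p^\varepsilon$ with $\varepsilon\le1$. Then $p_0\in\mathcal P$, and for all $t\ge0$,*
$$|s_\star(x)+x|\le\varepsilon,\qquad \tfrac12I\preceq-\nabla^2\log p_t\preceq\tfrac32I.$$
*If $\varepsilon\le c$ and $\sigma\le c\varepsilon$, then $\|s-s_\star\|_2\le c\varepsilon$ implies $\|s\|_{\mathcal F_1}\ge c\varepsilon^{-(d+1)/2}$.*

### 4.3 The cost of the noise in $\mathcal F_1$

Define
$$A(h)=N^{-1/2}h^{-D/2-a},\qquad Q(h)=A(h)\,h^{-(D+3)/2}.$$
The next two lemmas say that the noise at spatial scale $h$ has amplitude $A(h)$, and that fitting it costs norm $Q(h)$.

**Lemma 4.2.** *Let $p_0\in\mathcal P$. There is a random variable $W\ge1$ with $\mathbb EW\le\tilde O(1)$ such that, for all $f\in\mathcal F_1$ and $h\in[1/n,1]$,*
$$|Z(f)|\le A(h)\Big(\sqrt W\|f\|_2+Wh^{(D+3)/2}\|f\|_{\mathcal F_1}\Big).\tag{4.2}$$
*For the averaged loss with $\sigma\ge1/n$, we also have*
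$$|Z(f)|\le W\big(A(\sigma)\|f\|_2+n^{-9}\|f\|_{\mathcal F_1}\big).\tag{4.3}$$

Let $h_\star=n^{-1/D}$ for the single-draw loss, and $h_\star=n^{-1/D}\vee C_0\sigma$ for the averaged loss, where $C_0$ is a large constant.

**Lemma 4.3.** *Let $p_0=p^\varepsilon$, $\sigma\le1/2$ and $h_\star\le h\le c$. With probability at least $1-Ch^D$, there is a function $g_h$ with*
$$\sup_x|g_h(x)|\le1,\qquad\|g_h\|_{\mathcal F_1}\le Ch^{-(D+3)/2},\qquad Z(g_h)\ge c_1A(h).$$

The population norm appears in (4.2). This lets us prove overfitting even at radii where empirical and population norms are not comparable.

Fitting the signal to accuracy $\varepsilon$ thus lets in noise of amplitude $A(h)$, where $Q(h)=\varepsilon^{-(d+1)/2}$. The two errors balance at $h_n=\varepsilon_n^\theta$:
$$A(h_n)=\varepsilon_n,\qquad Q(h_n)=\varepsilon_n^{-(d+1)/2}.\tag{4.4}$$

## 5 Conclusion

We found the exact rates of Barron norm score matching under hidden independent components. The method avoids the curse of dimensionality, but its exponent worsens with each ambient dimension and tends to the one proved by Boffi et al. Reaching $n^{-2/(d+4)}$ uniformly in time requires a different estimator.

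Three questions remain. Our example has full support, so it does not settle the model in which the data lie exactly on a subspace. For the averaged loss, we have not treated $R>\sqrt n$ when $\sigma_t>1/n$. Finally, score errors at different times may partly cancel inside a sampler, and a lower bound on its output needs further ideas.

## A Preliminary results

**Fact A.1.** *For $p_0\in\mathcal P$ and $t\ge0$, the following hold for $p_t$ and for each block marginal.*

1. *$\mathbb P(|x_t|>r)\le Ce^{-cr^2}$ and $|s_\star(x)|\le C(1+|x|)$.*
2. *$p_t(y)\le Cp_t(x)$ and $p_t(x)\le Cp_t(y)$ whenever $|x-y|\le2/(1+|x|)$. Moreover, $ce^{-C|x|^2}\le p_t(x)\le Ce^{-c|x|^2}$.*
3. *For $t>0$, $\mathbb E[\eta\mid x_t]=0$ and $\mathbb E[\eta\eta^{\mathsf T}\mid x_t]=\sigma^{-2}I+\nabla^2\log p_t(x_t)$.*

*Proof.* The tail bound follows from Assumption 3.1. The score is $L$-Lipschitz with mean zero, so $|s_\star(x)|\le L\,\mathbb E|x-x_t|$. Integrating this bound gives the local comparison in (2). That comparison gives $p_t(x)\le C(1+|x|)^D\,\mathbb P(|x_t|\ge|x|-2)$, and hence the upper bound. For the lower bound, some point of $B_C$ has density at least $c$, and we integrate the score from there. Item (3) follows by differentiating the Gaussian convolution twice. ∎

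Fix $M=C\sqrt{\log n}\ge2$ so that $|x_t|$, for any given $t\ge0$, and $|w|$ each exceed $M-1$ with probability at most $n^{-20}$. By Cauchy–Schwarz, these events contribute $O(n^{-10})$ to moments of fixed order.

Fix also a smooth radial function $\varphi$ with $0\le\varphi\le1$, equal to one on $B_{1/2}$ and supported inside $B_1$. Let $\chi_h$ be the probability density proportional to $\varphi(\cdot/h)$.

**Lemma A.2.** *Let $\pi_t$ be a block marginal on $\mathbb R^k$, with $t>0$. For $2\le j\le d+3$ and $|z|\le2M$, we have $|\nabla^j\log\pi_t(z)|\le\tilde O(1)\sigma^{2-j}$.*

*Proof.* First let $\sigma\le c/M$. The density $\bar\pi$ of $m_tz_0$ has a $4L$-Lipschitz score, and $v=\nabla\log\bar\pi(z)$ satisfies $\sigma|v|\le1$. Write $\bar\pi(z+\sigma u)=\bar\pi(z)e^{\sigma\langle v,u\rangle+E(u)}$, where $|E(u)|\le2L\sigma^2|u|^2$. Completing the square gives
$$\pi_t(z+\sigma y)=\bar\pi(z)\,e^{\sigma\langle v,y\rangle+\sigma^2|v|^2/2}(1+F(y)),\qquad F(y)=\int(e^{E(u)}-1)\gamma(u-y-\sigma v)\,du.$$
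Since $|e^{E(u)}-1|\le C\sigma^2|u|^2e^{|u|^2/8}$, the function $F$ and its derivatives at zero are $O(\sigma^2)$. Taking logarithms and differentiating $j$ times in $y$ proves the claim.

Now let $\sigma>c/M$. By Bayes' rule and Fact A.1,
$$\mathbb E[e^{|w|^2/2}\mid z_t=z]=(2\pi\sigma^2)^{-k/2}/\pi_t(z)\le e^{CM^2}.$$
So conditional moments of $w$ of fixed order are $\tilde O(1)$. Each ratio $\partial^\alpha\pi_t/\pi_t$ is $\sigma^{-|\alpha|}$ times the conditional mean of a polynomial in $w$, and is therefore $\tilde O(1)$. Derivatives of $\log\pi_t$ are polynomials in these ratios. ∎

Below, $P_n$ and $P$ denote empirical and population means.

**Lemma A.3.** *Let $(x^i,\xi^i)$ be iid, with $x^i\sim p_t$ and $\mathbb P(|\xi^i|>r)\le Ce^{-cr^2}$. Let $\psi$ be right-continuous, vanish outside $[-1,1]$, and have total variation at most $2$. For $h\in[1/(nM),1]$,*
$$\mathbb E\sup_{|\omega|=1,\,b\in\mathbb R}\Big|(P_n-P)\,\xi\,\psi\Big(\frac{\langle\omega,x\rangle+b}h\Big)\Big|\le\tilde O(1)\sqrt{h/n}.$$

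*Proof.* We use Chernozhukov et al. (2014, Corollary 5.1). Suppose that a pointwise measurable class with envelope $F$ has $L_2(\nu)$ covering numbers at most $(C/\delta)^C$ at radius $\delta\|F\|_{L_2(\nu)}$, for all finitely supported $\nu$ and $\delta\le1$. If $\sup_gPg^2\le v^2\le PF^2$, then
$$\mathbb E\sup_g|(P_n-P)g|\le C'\Big(v\sqrt{\ell/n}+\frac\ell n\big\|\max_{i\le n}F_i\big\|_{L_2}\Big),\qquad\ell=\log\frac{C\|F\|_{L_2(P)}}v,$$
where $F_i$ is the envelope at the $i$-th observation.

The covering condition holds with $F=2(1+|\xi|)$ because $\psi$ has bounded variation (Nolan and Pollard, 1987, Lemma 22). By Fact A.1, a slab of width $2h$ has probability at most $Ch$. Truncating $\xi$ at $C\sqrt{\log n}$ shows that we may take $v^2=\min\{Ch\log n,PF^2\}$. Both $\ell$ and $\|\max_iF_i\|_{L_2}$ are $\tilde O(1)$, and $1/n\le\sqrt{Mh/n}$. ∎

## B $\mathcal F_1$ approximation theory

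**Lemma B.1.** *If $k\le D$ and $g\in C_c^\infty(\mathbb R^k;\mathbb R^k)$ is supported in $B_r$, $r\ge1$, then*
$$\|g\|_{\mathcal F_1}\le Cr^2\|g\|_{H^1}^{1/2}\|g\|_{H^{k+2}}^{1/2}.$$

*Proof.* Fourier inversion in polar coordinates gives $g(x)=\int_{\mathbb S^{k-1}}g_\omega(\langle\omega,x\rangle)\,d\omega$, with the real-valued profiles
$$g_\omega(y)=\tfrac12(2\pi)^{-k}\int_{\mathbb R}|\lambda|^{k-1}\hat g(\lambda\omega)e^{i\lambda y}\,d\lambda.$$
Taylor's formula reads
$$g_\omega(y)=g_\omega(0)+g_\omega'(0)y+\int_0^\infty g_\omega''(b)(y-b)_+\,db+\int_{-\infty}^0g_\omega''(b)(b-y)_+\,db.$$
It follows that
$$\|g\|_{\mathcal F_1}\le C(|g(0)|+|\nabla g(0)|)+\iint|g_\omega''(b)|\sqrt{1+b^2}\,db\,d\omega.$$
The first term is at most $C\|g\|_{H^{(k+3)/2}}$ by Sobolev embedding. By Cauchy–Schwarz and Plancherel, the square of the second is at most
$$C\iint\big|(1-\partial_\lambda^2)\big(|\lambda|^{k+1}\hat g(\lambda\omega)\big)\big|^2d\lambda\,d\omega\le C\sum_{|\alpha|\le2}\int|\xi|^{k-1}(1+|\xi|^2)^2\,|\widehat{x^\alpha g}(\xi)|^2\,d\xi.$$
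Thus $\|g\|_{\mathcal F_1}\le C\sum_{|\alpha|\le2}\|x^\alpha g\|_{H^{(k+3)/2}}$. Finally, $\|G\|_{H^{(k+3)/2}}^2\le\|G\|_{H^1}\|G\|_{H^{k+2}}$, and multiplication by $x^\alpha$ costs at most $Cr^2$ in these two norms. ∎

**Corollary B.2.** *Fix a smooth scalar function $\phi$ supported inside $B_1$. Let the balls of centers $y_i$ and radii $r_i\in[1/n,1]$ be disjoint and contained in $B_M$, and let $u_i\in\mathbb R^D$. Then*
$$\Big\|\sum_iu_i\,\phi\Big(\frac{\cdot-y_i}{r_i}\Big)\Big\|_{\mathcal F_1}\le\tilde O(1)\Big(\sum_i|u_i|^2r_i^{-3}\Big)^{1/2}.$$
*If the radii are equal and the balls lie in $B_1$, the factor $\tilde O(1)$ is a constant.*

*Proof.* The terms with $r_i\in[r,2r)$ have a sum whose squared $H^j$ norm is at most $Cr^{D-2j}\sum|u_i|^2$. Apply Lemma B.1 to each of the $O(\log n)$ dyadic groups. ∎

**Proposition B.3.** *For $p_0\in\mathcal P$ and $\varepsilon\in[1/n,1]$, there is an $\bar s$ with*
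$$\|\bar s-s_\star\|_2\le C\varepsilon,\qquad\|\bar s\|_{\mathcal F_1}\le\tilde O(1)(\varepsilon\vee\sigma)^{-(d+1)/2}.$$

*Proof.* Let $\psi$ be the score of a block of dimension $k$. Set $g=\varphi(\cdot/2M)\,(\chi_\varepsilon*\psi)$ if $\sigma\le\varepsilon$, and $g=\varphi(\cdot/2M)\,\psi$ otherwise. Then $|g-\psi|\le L\varepsilon$ on $B_M$, and $|g(z)-\psi(z)|\le C(1+|z|)$ everywhere.

The Lipschitz bound, together with Lemma A.2 in the second case, gives
$$\|g\|_{H^1}\le\tilde O(1),\qquad\|g\|_{H^{k+2}}\le\tilde O(1)(\varepsilon\vee\sigma)^{-(k+1)}.$$
Lemma B.1 now bounds $\|g\|_{\mathcal F_1}$. The full score is a sum of at most $D$ terms $V\psi(V^{\mathsf T}x)$, where $V$ has orthonormal columns. Replace each $\psi$ by its $g$. The map $g\mapsto Vg(V^{\mathsf T}\cdot)$ sends neurons to neurons, so it does not increase the norm. ∎

**Proof of Proposition 4.1.** Choose $\kappa$ so that $\|\nabla^jq\|_\infty\le\varepsilon^{2-j}/4$ for $j=0,1,2$ and all $\varepsilon\le1$. Since $q$ is odd, $p^\varepsilon$ is a probability density. Reversibility of the Ornstein–Uhlenbeck process gives $p_t=\gamma\cdot(1+q_t)$, where $q_t(z)=\mathbb E\,q(m_tz+\sigma w)$ obeys the same derivative bounds. Hence
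$$|\nabla\log(1+q_t)|\le\varepsilon/3,\qquad\|\nabla^2\log(1+q_t)\|\le1/2.$$
The blocks are $z$ and $D-d$ standard Gaussian coordinates. Since $\frac54(1-2/L^2)^{-d/2}\le2$, Assumption 3.1 holds.

For the last claim we construct a test functional. Put $\beta=1-i/\varepsilon$ and
$$H(z)=\varepsilon^2\,\mathrm{Im}\,\Delta e^{-\beta|z|^2}=-4|z|^2e^{-|z|^2}\sin(|z|^2/\varepsilon)+O(\varepsilon)(1+|z|^2)e^{-|z|^2}.$$
Writing $x=(z,y)$, define
$$\Lambda(f)=\iint f_1(z,y)H(z)\gamma(y)\,dy\,dz.$$
Since $p_t\ge\frac34\gamma$, Cauchy–Schwarz gives $|\Lambda(f)|\le C\|f\|_2$.

For $v\in\mathbb R^d$ with $0<|v|\le1$ and any $b$, two integrations by parts leave an integral over a hyperplane:
$$\int(\langle v,z\rangle+b)_+\,\Delta e^{-\beta|z|^2}dz=|v|\,(\pi/\beta)^{(d-1)/2}e^{-\beta b^2/|v|^2}.$$
Its modulus is at most $C\varepsilon^{(d-1)/2}$, and the left side vanishes when $v=0$. Applying this for each fixed $y$ gives
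$$|\Lambda(f)|\le C\varepsilon^{(d+3)/2}\|f\|_{\mathcal F_1}.\tag{B.1}$$

The derivative bounds on $q$ give $|\nabla q_t(z)-\nabla q(z)|\le C\sigma(1+|z|)$. Therefore
$$s_{\star,1}(x)=-z_1-2\kappa\varepsilon z_1^2e^{-|z|^2}\sin(|z|^2/\varepsilon)+O\big(\varepsilon^2+\sigma(1+|z|)\big).$$
The linear term integrates to zero because $H$ is even. Thus
$$\Lambda(s_\star)=8\kappa\varepsilon\int z_1^2|z|^2e^{-2|z|^2}\sin^2(|z|^2/\varepsilon)\,dz+O(\varepsilon^2+\sigma).$$
By the Riemann–Lebesgue lemma, the integral has a positive limit as $\varepsilon\to0$. So $\Lambda(s_\star)\ge c'\varepsilon$ when $\varepsilon$ and $\sigma/\varepsilon$ are small. If $\|s-s_\star\|_2\le c\varepsilon$ with $c$ small, then $\Lambda(s)\ge c'\varepsilon/2$, and (B.1) finishes the proof. ∎

## C Uniform control of the noise

Write $x_t^i=m_tx_0^i+\sigma w^i$. For the averaged loss and Lipschitz $f$, Gaussian integration by parts gives
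$$Z(f)=\mathbb E[\tilde Z(f)\mid x_0^1,\dots,x_0^n],\qquad\tilde Z(f)=-\frac1n\sum_i(\operatorname{div}f+\langle s_\star,f\rangle)(x_t^i).\tag{C.1}$$
By Jensen's inequality, moment bounds and expected supremum bounds for $\tilde Z$ pass to $Z$. For both losses $Z(f)$ is centered, and Fact A.1 and (C.1) give
$$\mathbb EZ(f)^2\le\begin{cases}C\|f\|_2^2/(n\sigma^2)&\text{(single draw)},\\ \|\operatorname{div}f+\langle s_\star,f\rangle\|_2^2/n&\text{(averaged)}.\end{cases}\tag{C.2}$$

**Proof of Lemma 4.2.** Replacing $h$ by a dyadic number comparable to $h/M$ changes (4.2) by a factor $\tilde O(1)$. It therefore suffices to treat one $h\in[1/(nM),1/M]$, and then sum the resulting random variables over $O(\log n)$ scales. Decompose
$$f=\chi_h*(f\mathbf 1_{B_M})+\chi_h*(f\mathbf 1_{B_M^c})+(f-\chi_h*f).$$

*The smooth part.* Let $G(y)\in\mathbb R^D$ have coordinates $Z(e_l\chi_h(\cdot-y))$. For $y\in B_M$, Fact A.1 gives $p_t\le Cp_t(y)$ and $|s_\star|\le C/h$ on the support of $\chi_h(\cdot-y)$. By (C.2), $\mathbb E|G(y)|^2\le CA(h)^2p_t(y)$. Hence
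$$|Z(\chi_h*(f\mathbf 1_{B_M}))|=\Big|\int_{B_M}\langle f,G\rangle\Big|\le\|f\|_2\Big(\int_{B_M}\frac{|G|^2}{p_t}\Big)^{1/2},\tag{C.3}$$
and the last integral has mean at most $CM^DA(h)^2$.

*The tail.* The second piece vanishes on $B_{M-1}$. It is bounded by $C(1+|x|)\|f\|_{\mathcal F_1}$, and its gradient by $h^{-1}$ times this. The expected supremum of its contribution over $\|f\|_{\mathcal F_1}\le1$ is thus at most $Cn^{-10}/\sigma$ for the single-draw loss and $Cn^{-10}/h$ for the averaged loss. In both cases this is at most a constant times
$$N^{-1/2}h^{3/2-a}=A(h)h^{(D+3)/2}.$$

*The rough part.* Let $Y$ be one coordinate of a vector with density $\chi_1$, and set $\rho(y)=y_+-\mathbb E(y-Y)_+$. Since $Y$ is symmetric and $|Y|\le1$, both $\rho$ and its right derivative $\rho'$ satisfy the hypotheses of Lemma A.3.

A neuron minus its mollification equals $u|v|\,h\,\rho((\langle\omega,x\rangle+b')/h)$, with $\omega=v/|v|$ and $b'=b/|v|$. It is zero if $v=0$. Consequently
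$$|Z(f-\chi_h*f)|\le\|f\|_{\mathcal F_1}\sum_{l=1}^D\sup_{\omega,b'}\Big|Z\Big(e_l\,h\,\rho\Big(\frac{\langle\omega,\cdot\rangle+b'}h\Big)\Big)\Big|.$$
For the single-draw loss, the process on the right is $(h/\sigma)(P_n-P)[\sigma\eta_l\,\rho]$. For the averaged loss, the corresponding $\tilde Z$ is $-(P_n-P)[\omega_l\rho'+h\,s_{\star,l}\,\rho]$. The multipliers $\sigma\eta_l$ and $s_{\star,l}(x_t)$ have sub-Gaussian tails by Fact A.1. In both cases Lemma A.3 bounds the expected supremum by $\tilde O(1)N^{-1/2}h^{3/2-a}$. This proves (4.2).

For (4.3), let $\gamma_\sigma$ be the $\mathsf N(0,\sigma^2I)$ density and $y_i=m_tx_0^i$. Then $Z(f)=\int\langle f,G\rangle$ for the centered field
$$G(x)=-\frac1n\sum_i\Big(\frac{x-y_i}{\sigma^2}+s_\star(x)\Big)\gamma_\sigma(x-y_i).$$
On $B_M$, each summand has squared norm at most $CM^2\sigma^{-D-2}\gamma_\sigma(x-y_i)$. Hence $\mathbb E|G(x)|^2\le CM^2A(\sigma)^2p_t(x)$, and we argue as in (C.3). The region outside $B_M$ contributes at most $Cn^{-10}/\sigma\le Cn^{-9}$ to the expected supremum over the unit ball of $\mathcal F_1$. Enlarge $W$ accordingly. ∎

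**Proof of Lemma 4.3.** Choose at least $ch^{-D}$ disjoint balls of radius $h$ in $B_1$, with centers $o_k$. Put $f_k=e_1\varphi((\cdot-o_k)/h)$ and
$$g_h=\sum_k\operatorname{sign}(Z(f_k))\,f_k.$$
Then $|g_h|\le1$, and Corollary B.2 gives the norm bound.

Each $Z(f_k)$ is an average of $n$ iid copies of a centered variable $\xi_k$. Let $b=1/\sigma$ for the single-draw loss and $b=1/h$ for the averaged loss, so that $A(h)=bh^{-D/2}/\sqrt n$. We claim that
$$\mathbb E\xi_k^2\ge cb^2h^D,\qquad\mathbb E\xi_k^4\le Cb^4h^D,\qquad\mathbb E\Big(\sum_k|\xi_k|\Big)^2\le Cb^2.\tag{C.4}$$

For the single-draw loss, $\xi_k=\langle\eta,f_k(x_t)\rangle$. The first bound follows from Fact A.1 and $\sigma^{-2}-3/2\ge\sigma^{-2}/2$. For the second, condition on $w$: the probability that $x_t$ lies in the $k$-th ball is at most $Ch^D$, and there $|\eta|\le|w|/\sigma+C$. The third follows from $\sum_k|\xi_k|\le|\eta|$.

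For the averaged loss, $\xi_k=-\mathbb E_w(\operatorname{div}f_k+\langle s_\star,f_k\rangle)(m_tx_0+\sigma w)$. The integrands have disjoint supports and are bounded by $C/h$. With Jensen's inequality, this gives the last two bounds. The function $\operatorname{div}f_k$ is $Ch^{-2}$-Lipschitz and has modulus at least $c/h$ on some ball of radius $ch$. With probability at least $ch^D$, the point $m_tx_0$ lies in that ball. Then $|\xi_k|\ge c/h-C\sigma/h^2-C\ge c/(2h)$, since $C_0$ is large and $h$ is small. This proves (C.4).

Since $nh^D\ge1$, (C.4) implies
$$\mathbb EZ(f_k)^4\le n^{-3}\mathbb E\xi_k^4+3(\mathbb EZ(f_k)^2)^2\le C(\mathbb EZ(f_k)^2)^2.$$
Hölder's inequality then gives $\mathbb E|Z(f_k)|\ge cbh^{D/2}/\sqrt n$. So $Z(g_h)=\sum_k|Z(f_k)|$ has mean at least $cA(h)$. By the Efron–Stein inequality and (C.4), its variance is at most $Cb^2/n=Ch^DA(h)^2$. Chebyshev's inequality concludes the proof. ∎

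## D Analysis of the lower bound (Theorem 3.2)

Let $\varepsilon\le\varepsilon_n/\log^Bn$. The constant $B$ is chosen last, and no other constant depends on it.

**Step 1: a good event.** We have $h_n^{-D}\le N\le n$ and $C_0\sigma\le\varepsilon_n\le h_n$, so $h_\star\le h_n$. Let
$$\mathcal H=\{2^{-j}h_n:j\ge0\}\cap[h_\star,1].$$
Lemma 4.3 holds at all these scales except with probability $Ch_n^D$, which is small for $N\ge C$. By Markov's inequality, $W\le\tilde O(1)$ with probability $0.99$.

Set $y_i=x_t^i$ for the single-draw loss and $y_i=m_tx_0^i$ for the averaged loss. Let $r_i=1\wedge\frac12\min_{j\ne i}|y_i-y_j|$. The $y_i$ have bounded density, so $\mathbb P(r_i\le r)\le Cnr^D$ for $r<1$. With probability $0.99$, all $r_i$ are therefore at least $r_0:=cn^{-2/D}$.

For $k\in\{1,3\}$, we have $k\le D$, and summing over dyadic ranges gives $\mathbb E[r_i^{-k};\,r_i\ge r_0]\le Cn^{k/D}\log n$. By Markov's inequality, with probability at least $0.97$,
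$$\min_ir_i\ge r_0,\qquad\sum_ir_i^{-k}\le\tilde O(1)\,n^{1+k/D}\quad(k=1,3).\tag{D.1}$$
We also require that $|y_i|,|w^i|\le M-1$ for all $i$, and that some $y_i$ lies in $B_1$. These events together have probability at least $0.9$, and the rest of the proof is deterministic.

Suppose that one of the ERMs in the theorem satisfies $\|\hat s-s_\star\|_2\le c\varepsilon$. We derive a contradiction.

**Step 2: an accurate ERM must fit noise.** By Proposition 4.1 and (4.4),
$$R\ge c\varepsilon^{-(d+1)/2}\ge C_2Q(h_n)$$
for any prescribed constant $C_2$, once $B$ is large. Let $h$ be the smallest element of $\mathcal H$ with $C_2Q(h)\le R$. Note that $A(h)\ge\varepsilon_n$ and $Q(h)\ge1$.

Let $s_0(x)=-x$, which has norm at most $2D$. For $C_2$ large, the function $s'=s_0+\frac12c_1A(h)g_h$ is feasible. Put $f=\hat s-s_0$, so that $\|f\|_2\le2\varepsilon$ and $\|f\|_{\mathcal F_1}\le2R$. Since $\hat{\mathcal L}_t(\hat s)\le\hat{\mathcal L}_t(s')$, identity (4.1) gives
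$$2Z(f)\ge2Z(s'-s_0)-\|s'-s_\star\|_n^2\ge c_1^2A(h)^2-\big(\tfrac12c_1A(h)+\varepsilon\big)^2\ge\tfrac12c_1^2A(h)^2.\tag{D.2}$$

**Step 3: moderate radii.** Let $\bar R=Q(h_\star)\log^{C_3}n$, where $C_3$ is a large constant, and suppose that $R\le\bar R$. Either $h/2\in\mathcal H$, in which case $R<C_2Q(h/2)$, or $h<2h_\star$. In both cases $R/Q(h)\le\tilde O(1)$.

Apply (4.2) at scale $\delta h$, with $\delta\le1$, and divide by $A(h)^2$. Together with (D.2), this gives
$$\frac{c_1^2}4\le2W\Big(\delta^{-D/2-1}\frac\varepsilon{\varepsilon_n}+\delta^{1/2}\frac R{Q(h)}\Big).$$
Choose $\delta=\log^{-C}n$ so that the second term contributes at most $c_1^2/16$. This scale is admissible because $h\ge n^{-1/3}$. Then choose $B$ so that the first term contributes at most $c_1^2/16$. This is a contradiction.

**Step 4: large radii, single-draw loss.** The function
$$-\sum_i\frac{w^i}\sigma\,\varphi\Big(\frac{\cdot-y_i}{r_i}\Big)$$
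has zero loss. By Corollary B.2 and (D.1), its norm is at most
$$\tilde O(1)\,\sigma^{-1}n^{(D+3)/(2D)}=\tilde O(1)\,Q(h_\star)\le\bar R,$$
provided $C_3$ is large. A minimal ERM of radius $R>\bar R$ is therefore also an ERM of radius $\bar R$. Steps 2 and 3 apply to it, which proves part (a).

**Step 5: radii up to $\sqrt n$, averaged loss.** If $h_\star=n^{-1/D}$, then $\bar R\ge n^{(D+5)/(2D)}\ge\sqrt n$, and Step 3 suffices.

Otherwise $h_\star=C_0\sigma$ and $\sigma\ge1/n$. If $\bar R<R\le\sqrt n$, then $h<2h_\star$, so $A(\sigma)\le CA(h)$. Now (4.3) and (D.2) give
$$cA(h)^2\le W\big(CA(h)\varepsilon+2n^{-8}\big).$$
For large $B$ and $n$ this is impossible, since $A(h)\ge\varepsilon_n\ge n^{-1/2}$.

**Step 6: all radii, averaged loss with $\sigma\le1/n$.** Here $h_\star=n^{-1/D}$, and it remains to treat $R\ge n^{(D+5)/(2D)}$. Define
$$g(x)=-\sum_i(x-y_i)\,\varphi\Big(\frac{x-y_i}{r_i}\Big).$$
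Apply Corollary B.2 to each coordinate, with $\phi(x)=x_l\varphi(x)$ and $|u_i|=r_i$. By (D.1), $\|g\|_{\mathcal F_1}\le\Gamma:=n^{(D+1)/(2D)}\log^Cn$.

We have $|g|\le1$, and $g(y_i+\sigma w)=-\sigma w$ when $\sigma|w|\le r_0/2$. Hence, for $0\le\lambda\le\sigma^{-2}$,
$$\hat{\mathcal L}_t(\lambda g)\le(1-\lambda\sigma^2)^2\frac D{\sigma^2}+\tau,\qquad\tau=C\sigma^{-4}e^{-r_0^2/(16\sigma^2)}.\tag{D.3}$$
Note that $r_0/\sigma\ge c\sigma^{-1/3}$, so $\tau\le1$.

First suppose that $R\le\Gamma/\sigma^2$, and take $\lambda=R/\Gamma\ge n^{2/D}/\log^Cn$. Since $\hat{\mathcal L}_t(0)=D/\sigma^2$, (D.3) gives $\hat{\mathcal L}_t(\hat s)-\hat{\mathcal L}_t(0)\le1-\lambda D$. Using (4.1) and $\|s_\star\|_n^2\le CM^2$, we obtain $Z(\hat s)\ge\lambda$. On the other hand, (4.2) at scale $\delta n^{-1/D}$ gives
$$Z(\hat s)\le\tilde O(1)\big(\delta^{-D/2-1}n^{1/D}\|\hat s\|_2+\delta^{1/2}\lambda\big).$$
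Taking $\delta$ to be a suitable negative power of $\log n$ forces $\|\hat s\|_2\ge n^{1/D}/\log^Cn$. This contradicts $\|\hat s\|_2\le\|s_\star\|_2+1\le C$.

Finally suppose that $R>\Gamma/\sigma^2$. Then (D.3) gives $\hat{\mathcal L}_t(\hat s)\le\tau$. Choose $y_i\in B_1$, and let $S$ be the ball of radius $r_0/4$ around it. On $S$ we have $\gamma_\sigma(x-y_i)\ge e^{-r_0^2/(32\sigma^2)}$. Keeping only the $i$-th term of the loss yields
$$\int_S\Big|\hat s(x)+\frac{x-y_i}{\sigma^2}\Big|^2dx\le n\tau e^{r_0^2/(32\sigma^2)}\le1.$$
However, $\int_S|x-y_i|^2\sigma^{-4}dx=cr_0^{D+2}\sigma^{-4}\ge cn^{2/3}$, and $p_t\ge c$ on $S$. Thus $\|\hat s\|_2\ge cn^{1/3}$, again a contradiction. This proves part (b). ∎

## E Analysis of the upper bounds and the integrated error

**Proposition E.1.** *Let $p_0\in\mathcal P$, $\|\bar s\|_{\mathcal F_1}\le R$ and $n^{-1/(D+3)}\le h\le1$. For either loss, every ERM of radius $R$ satisfies*
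$$\mathbb E\,\mathcal R_t(\hat s)\le C\mathcal R_t(\bar s)+\tilde O(1)\big(A(h)^2+h^{D+3}R^2\big).$$

*Proof.* Let $V=\sup_{\|f\|_{\mathcal F_1}\le1}(\|f\|_2^2-2\|f\|_n^2)$, so that $0\le V\le C$. We first show that $\mathbb EV\le\tilde O(1)/n$. By Jensen's inequality, it suffices to treat the single-draw loss.

Consider real functions bounded by $b$, with worst-case Rademacher complexity $\mathfrak R_n$. Srebro et al. (2010, Theorem 1) imply that with probability at least $1-1/n$, all of them satisfy
$$Pg^2\le2P_ng^2+C\big(\mathfrak R_n^2\log^3n+b^2\log n/n\big).$$
Apply this to each coordinate of $f\mathbf 1_{B_M}$. Here $b\le2M$, and $\mathfrak R_n\le CM/\sqrt n$ by contraction for the ReLU. The region outside $B_M$ contributes $O(n^{-10})$, and the claim follows.

Now put $f=\hat s-\bar s$. By (4.1), $\|f\|_n^2\le4\|\bar s-s_\star\|_n^2+4Z(f)$. With (4.2), this gives
$$\|f\|_2^2\le8\|\bar s-s_\star\|_n^2+8A(h)\sqrt W\|f\|_2+16WA(h)h^{(D+3)/2}R+4R^2V.$$
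Absorb $\|f\|_2$ by Young's inequality, take expectations, and use $1/n\le h^{D+3}$. ∎

**Proof of Theorem 3.3.** Take $\bar s$ from Proposition B.3 with $\varepsilon=\varepsilon_n$, and take $h=h_n$. We need $n\ge h_n^{-(D+3)}=\varepsilon_n^{-(d+3)}$. For the averaged loss, this follows from $n=\varepsilon_n^{-(d+5-\theta)}$. For the single-draw loss, $\sigma\le\varepsilon_n\le1$ gives $n\ge\varepsilon_n^{-(d+7-3\theta)}$. By (4.4), every term in Proposition E.1 is at most $\tilde O(1)\varepsilon_n^2$. ∎

**Proof of Proposition 3.4.** Let $p,p'$ be time-$t$ marginals of members of $\mathcal P$. Put $u=\nabla\log(p/p')$ and $\Psi=\operatorname{div}u+\langle u,\nabla\log p'\rangle$. Integration by parts gives $\int\Psi p'=0$ and $\int\Psi p=-\int|u|^2p$. Since $|\Psi(x)|\le C(1+|x|^2)$,
$$\int|u|^2p\le CM^2\|p-p'\|_{L_1}+Cn^{-10}.\tag{E.1}$$

Let $\delta=n^{-2/(d+4)}$. By Fact A.1 and Assumption 3.1, each block log-density has $C^2$ norm $\tilde O(1)$ on $B_M$. These functions have sup-norm $\delta$-entropy at most $\tilde O(1)\delta^{-d/2}$ (Kolmogorov and Tikhomirov, 1959). Listing the block sizes and discretizing $U$ to accuracy $\delta/M^2$ adds $\tilde O(1)$. Two marginals whose logarithms are $C\delta$-close on $B_M$ are $C'\delta$-close in $L_1$. So the marginals contain an $L_1$ net $\mathcal N$ of radius $C\delta$, with $\log|\mathcal N|\le\tilde O(1)\delta^{-d/2}$.

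The minimum distance estimator (Devroye and Lugosi, 2001, Chapters 6–7), applied to $x_t^1,\dots,x_t^n$, selects $\tilde p\in\mathcal N$ with
$$\mathbb E\|\tilde p-p_t\|_{L_1}\le3\min_{p\in\mathcal N}\|p-p_t\|_{L_1}+C\sqrt{\log(2|\mathcal N|)/n}\le\tilde O(1)\,\delta.$$
Take $\tilde s=\nabla\log\tilde p$ and apply (E.1). ∎

**Proof of Theorem 3.5.** For (a), take $h=\bar\sigma^\theta$ at every time. Then $A(h)=\bar\sigma^2/\sigma_t$ and $h^{D+3}=\bar\sigma^{d+3}\ge1/n$.

When $\sigma_t\ge\bar\sigma^2$, put $v=\sigma_t\vee\bar\sigma$ and apply Proposition B.3 with $\varepsilon=\bar\sigma^2/v$. Since $\varepsilon\vee\sigma_t=v$, the approximant has norm at most $R_t$. Moreover,
$$h^{D+3}R_t^2\le\tilde O(1)\,\bar\sigma^{d+3}v^{-(d+1)}\le\tilde O(1)\,\bar\sigma^4/v^2.$$
When $\sigma_t<\bar\sigma^2$, the estimate is zero and its risk is at most $C$. Proposition E.1 therefore gives, for all $t>0$,
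$$\mathbb E\,\mathcal R_t(\hat s_t)\le\tilde O(1)\min\{1,\bar\sigma^4/\sigma_t^2\}.$$
The right side is nonincreasing in $t$, so $\mathbb E\,\mathcal E$ is at most its integral over $[0,T]$. This integral is at most $\tilde O(1)T\bar\sigma^4$.

For (b), take $p_0=p^\varepsilon$ with $\varepsilon=\bar\sigma/\log^Cn$, and let $t_\star=c\varepsilon^2$ with $c$ small. For $t\in(t_\star/4,t_\star]$ we have $\sigma_t^2\le2t_\star$, $\varepsilon_n\ge\bar\sigma$ and $n\sigma_t^2\ge C$. Theorem 3.2 applies at each such time, and gives $\mathbb E\,\mathcal R_t(\hat s_t)\ge c\varepsilon^2$ however the radius is chosen.

Since $\bar\sigma^2\ge n^{-2/5}$, we have $\zeta\le t_\star/4$ for large $n$. The condition $t_i\le2t_{i-1}$ then ensures that the steps ending in $(t_\star/4,t_\star]$ cover $(t_\star/4,t_\star/2]$. Hence $\mathbb E\,\mathcal E\ge c\varepsilon^2t_\star/4\ge\bar\sigma^4/\log^Cn$. ∎
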